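# The Broadcast Bit Complexity of Finding Hamiltonian Cycles in Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turau's algorithm finds w.h.p. a Hamiltonian cycle in $G(n,p)$, $p\ge(\log n)^{3/2}/\sqrt n$, in $O(\log n)$ rounds with messages of $O(\log n)$ bits. We determine how far the product of these two quantities can be reduced when the nodes communicate by broadcasts, are numbered $1,\dots,n$, and know the numbers of their neighbors. Let $p\le n^{-\alpha}$ for a constant $\alpha>0$. Every algorithm that succeeds w.h.p. in $T$ rounds of $b$-bit broadcasts satisfies $Tb\ge(1/3-o(1))\log_2(1/p)$, even if memory is unlimited and every node hears every message. Conversely, for $p\ge100\sqrt{\log n/n}$ we give an algorithm with $O(\log n/b+(\log\log n)^2)$ rounds. Where both results apply, the problem takes $\Theta(\log n)$ rounds of one-bit broadcasts.

## 1 Introduction

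Research on distributed algorithms for Hamiltonian cycles in random graphs has concentrated on upper bounds. Turau [14] showed that $O(\log n)$ rounds suffice for $p\ge(\log n)^{3/2}/\sqrt n$. His algorithm is motivated by virtual rings in wireless networks, and it can be run with every node sending the same message to all its neighbors [11]. Its bounds allow each node to broadcast $O(\log^2 n)$ bits. We ask how many bits are necessary.

The usual arguments do not answer this question. At this density the diameter is two, so locality gives only a constant bound. The length of the output gives no bound either. Both ends of an edge know it from the start, so they need not spell out an identifier to agree on it. Finally, the algorithm has nothing to decide or verify, and it may choose among superexponentially many cycles.

We show that $\Omega(\log n)$ bits per node are nevertheless needed. With fewer bits, the nodes cannot ensure that their edges form one cycle rather than several.

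**Theorem 1.** *For all $\alpha,\beta\in(0,1)$ there is $c>0$ such that the following holds for large $n$ and $0<p\le n^{-\alpha}$. An algorithm with $T$ rounds of $b$-bit broadcasts and*
$$Tb\le(1/3-\beta)\log_2(1/p)$$
*fails to find a Hamiltonian cycle in $G(n,p)$ with probability at least $c$. This holds even if the nodes know their neighbors' identifiers, share random bits, have unlimited memory, and hear all broadcasts in the network.*

At Turau's density the bound is attained up to a constant factor, with broadcasts heard only by neighbors.

**Theorem 2.** *Let $p\ge100\sqrt{\log n/n}$ and $b\ge1$. Assume that the identifiers are $1,\dots,n$ and that each node knows those of its neighbors. Algorithm $\mathcal A_B$ finds w.h.p. a Hamiltonian cycle in $G(n,p)$ in $O(\log n/b+(\log\log n)^2)$ rounds of $b$-bit broadcasts.*

In this model the round complexity is therefore $\Theta(\log n/b)$ whenever $100\sqrt{\log n/n}\le p\le n^{-\alpha}$ and $b\le\log n/(\log\log n)^2$. The product of rounds and message size in [14] can be reduced by a factor of order $\log n$, and no further.

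### 1.1 Related Work

Levy et al. [5] gave the first distributed algorithm for the problem. Chatterjee et al. [1] achieved $\tilde O(n^\delta)$ rounds for $p=c\log n/n^\delta$. Ghaffari and Li [2] achieved $2^{O(\sqrt{\log n})}$ rounds at logarithmic degree. Rybicki et al. [11] adapted Turau's algorithm to anonymous broadcast networks. We know of no earlier lower bound that grows with $n$ at densities where the diameter is constant.

The closest lower bounds are due to Pai and Pemmaraju [7]. They show that distinguishing one cycle from several takes $\Omega(\log n)$ rounds of one-bit broadcasts in a clique. Their bound covers randomized algorithms if neighbors' identifiers are unknown, and deterministic algorithms if they are known. Related two-party decision problems were studied by Raz and Spieker [9] and by Zhang [15]. In these works the lower bound prescribes the cycles in the input, whereas here the algorithm selects the cycle. From [7] we take the idea of exchanging cycle edges and comparing the numbers of indistinguishable correct and incorrect instances.

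Our main tool is a switching lemma for arbitrary large families of perfect matchings. Its proof reduces correlations by conditioning, as in Raghavendra and Tan [8]. It also needs an evenly distributed family of short cycles, in the spirit of Morris and Saxton [6]. We build this family from conditionally independent walks, a device known from work on Sidorenko's conjecture [13].

Algorithm $\mathcal A_B$ uses the insertion step of Turau's middle phases. It resolves conflicts by the collision protocol of Stemann [12], also known as parallel peeling [4].

## 2 Computational Model and Assumptions

The network is $G=G(n,p)$ on $V=\{1,\dots,n\}$. Each node knows $n$, $p$, its own identifier, and the identifier at the other end of each of its links. In each synchronous round every node sends one message of $b$ bits to all its neighbors. Allowing shorter messages or silence amounts to replacing $b$ by $b+1$.

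At the end each node outputs two neighbors. The algorithm *succeeds* if there is a Hamiltonian cycle on which these are the two neighbors of every node. No orientation or numbering is required.

For the lower bound every node sees the *transcript*, that is, the list of all messages of all nodes so far. Probabilities refer to the graph and the random bits. As in [14], *w.h.p.* means with probability tending to one. Logarithms without a base are natural.

## 3 Informal Description

For the lower bound, take a graph on which the algorithm succeeds and delete every third edge of its cycle. The deleted edges form a matching $M$ and carry about $(n/3)\log_2(1/p)$ bits of information. If the transcript is shorter than this, many other matchings can take the place of $M$ without changing it. Their edges can be recombined freely, because each node sees at most one matching edge.

We recombine by exchanging an even number of matching edges along an alternating cycle. This changes the sign of a permutation and breaks the output into several cycles. The exchange has to be short, so that each failing graph is counted only a bounded number of times. An exchange of two edges need not exist, since the available edges may contain no 4-cycle. The main work is to show that exchanges of bounded length exist and produce enough different graphs.

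Algorithm $\mathcal A_B$ can afford only a constant number of consecutive steps that transmit identifiers. Phase 0 grows $\Theta(n/\log\log n)$ numbered paths of length $\Theta(\log\log n)$. Phase 1 joins them, in the order of their numbers, into a cycle of linear length. A constant number of insertion phases then add all remaining nodes.

## 4 Formal Description

### 4.1 Classes and Switches

Fix a deterministic algorithm and let $k=\lfloor n/3\rfloor$. Suppose that it succeeds on $G$ with transcript $\tau$. Write its cycle as $H=v_0v_1\dots v_{n-1}$ with $v_0=1$ and $v_1<v_{n-1}$. With $i$ ranging over $1,\dots,k$, put
$$L=\{v_{3i-2}\},\quad R=\{v_{3i-1}\},\quad M=\{v_{3i-2}v_{3i-1}\},\quad F=G\setminus M.$$
The *class* of $G$ is $(\tau,L,R,F)$. Each class determines the family $S$ of those perfect matchings $M$ between $L$ and $R$ for which $F\cup M$ belongs to it.

Let $S$ be any family of perfect matchings between $L$ and $R$, and let $A$ be the union of their edges. An *$\ell$-switch* replaces $M\in S$ by its symmetric difference with an $M$-alternating cycle of length $2\ell$ in $A$. Given $\ell_0$, let $S'$ be the family of matchings obtained from members of $S$ by one $\ell$-switch with $\ell\le\ell_0$ even.

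The rest of this section describes $\mathcal A_B$.

### 4.2 Procedure Assign

Each of a set of *requesters* has broadcast a list of three of its neighbors, called *targets*. Initially all requesters are active. The following steps are repeated $\lceil2\log\log n\rceil$ times.

1. Each target broadcasts one bit, indicating whether exactly one active requester lists it.
2. Each active requester that has such a target takes the first one, broadcasts its position in the list, and becomes inactive.

No target is taken twice. Each iteration uses $O(1)$ bits per node.

### 4.3 Phase 0

Let $h=2\lceil\log\log n\rceil$, $u=\lfloor n/(2h)\rfloor$ and $m=\lfloor u/100\rfloor$. The first $hu$ identifiers are divided into consecutive *layers* $U_1,\dots,U_h$ of size $u$. The other nodes are *helpers*. They are divided into two fixed sets $W_1,W_2$ of size at least $n/5$.

1. For all $j<h$ in parallel, each node of $U_j$ broadcasts a list of three distinct random neighbors in $U_{j+1}$.
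2. The nodes $1,\dots,m$ start paths $P_1,\dots,P_m$. For $j=1,\dots,h-1$ in turn, the path ends in $U_j$ run Assign and extend their paths by the targets they take.
3. The number $i$ is sent along $P_i$ to its end $t_i$. Each node forwards the bits as they arrive.

### 4.4 Phase 1

*Gap* $i$ consists of $t_i$ and the first node of $P_{i+1}$, where $P_{m+1}=P_1$. Initially all gaps are open. The following steps are executed for $j=1,2$.

1. If gap $i$ is open, $t_i$ broadcasts $i$.
2. Each helper in $W_j$ determines the open gaps for which it is adjacent to both nodes. If there are any, it broadcasts the number of a random one.
3. If $t_i$ receives offers for gap $i$, it broadcasts the smallest identifier among their senders. This helper closes the gap and announces this to the first node of $P_{i+1}$.

### 4.5 Insertion Phases

The path edges from $U_{2j-1}$ to $U_{2j}$, $1\le j\le h/2$, are called *slots*. They are disjoint, and there are $mh/2=(1-o(1))n/400$ of them. The end of a slot in the odd layer is its *owner*. A pair of nodes is *reserved* if it joins consecutive layers, or joins a helper to $U_1\cup U_h$.

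The identifiers are divided into $O(1)$ intervals of length at most $mh/200$. These are processed in increasing order, one per phase.

1. Each owner broadcasts the other end of its slot.
2. Each node $x$ of the interval that is not yet on the cycle determines its *usable* slots. A slot is usable if both its ends are adjacent to $x$ and neither forms a reserved pair with $x$. Node $x$ broadcasts the owners of three distinct random usable slots.
3. These nodes run Assign. If $x$ takes the owner $v$ of slot $vw$, it broadcasts $v$ and $w$. The edge $vw$ is replaced by $vx$ and $xw$, and the slot becomes $vx$.

The slots remain disjoint edges of the cycle, and their number does not change.

## 5 Analysis of the Lower Bound

We show that switches produce failures, that most classes are large, and that large classes admit many switches.

### 5.1 Switches Produce Failures

**Lemma 1.** *Let $(\tau,L,R,F)$ be a class with family $S$. The algorithm fails on $F\cup M'$ for every $M'\in S'$. Each graph arises in this way from at most $6^{\ell_0}$ classes.*

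*Proof.* Let $Z=V\setminus(L\cup R)$. A node of $Z$ has the same neighborhood and sees the same transcript in all graphs of the class. Hence it always gives the same output. Every edge of $H\setminus M$ has an end in $Z$, so $H_0=H\setminus M$ is the same throughout the class. It consists of $k$ paths, each with one end in $R$ and one in $L$.

Let $M'$ be a perfect matching of $A$. Each edge of $M'$ belongs to a member of $S$. Thus each node has the same neighborhood in $F\cup M'$ as in some graph of the class. By induction on the rounds, every node sends the messages prescribed by $\tau$. It therefore gives the same output as in that graph, and the output on $F\cup M'$ is $H_0\cup M'$.

Following first an edge of $M'$ and then a path of $H_0$ defines a permutation of $L$. Its cycles correspond to those of $H_0\cup M'$. For a member of $S$ it has one cycle. An $\ell$-switch multiplies the permutation by an $\ell$-cycle, which is a product of $\ell-1$ transpositions. For even $\ell$ the resulting number of cycles is even and at most $\ell$. This proves the first claim.

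The graph $F\cup M'$ determines $\tau$ and the output. In a suitable direction, each output cycle follows the pattern $Z,L,R,Z,L,R,\dots$. On the cycle through node 1, the pattern starts at node 1 and ends with $n-3k$ additional nodes of $Z$. There are at most six choices of direction and offset per cycle. These choices determine $L$ and $R$, and hence $M'$ and $F$. ∎

### 5.2 Most Classes Are Large

**Lemma 2.** *Under the assumptions of Theorem 1, the probability that $G$ belongs to a class with $|S|<k^{\alpha\beta k}$ is $o(1)$.*

*Proof.* A graph of class $(\tau,L,R,F)$ has probability
$$\Pr[G=F]\Big(\frac p{1-p}\Big)^k\le\Pr[G=F]\,(2p)^k.$$
There are at most $2^{nTb}\le p^{-(1/3-\beta)n}$ transcripts and at most $3^n$ pairs $(L,R)$. Moreover $k^{\alpha\beta k}\le p^{-\beta n/3}$ and $k\ge n/3-1$. Summing over $F$, the probability in question is at most $6^np^{2\beta n/3-1}=o(1)$. ∎

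### 5.3 Large Families Admit Many Switches

In this subsection and in Appendix A, $f\lesssim g$ means $f\le g(\log k)^C$ for large $k$. Here $C$ depends only on the constant $\varepsilon$ or $\theta$ of the lemma. All estimates are uniform in the other data.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there is $\ell_0$ such that the following holds for large $k$. If $S$ is a family of at least $k^{\varepsilon k}$ perfect matchings between two sets of size $k$, then $|S'|\ge\varepsilon|S|/7$.*

*Proof.* **Step 1: conditioning.** Choose $M\in S$ uniformly. Given $M$, let $e_1,e_2,\dots$ be independent uniform edges of $M$. Let $\eta_t$ be the entropy of $e_{t+1}$ given $e_1,\dots,e_t$. By exchangeability, $\eta_t$ is nonincreasing, and $0\le\eta_t\le2\log k$.

Put $q=\lceil k^{1-\varepsilon/10}\rceil$ and $J=\lceil k^{\varepsilon/20}\rceil$. Some $t\in\{0,q,\dots,(J-1)q\}$ satisfies $\eta_t-\eta_{t+q}\le2\log k/J$. Fix this $t$ and note that $t=o(k)$.

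Let $\varphi=(e_1,\dots,e_t)$. Given $\varphi$, the matching $M$ is uniform in the family $S_\varphi$ of members of $S$ containing these edges. Put $x_e=\Pr[e\in M\mid\varphi]$. These weights sum to one at each node.

Let $P_\varphi$ be the conditional law of $(e_{t+1},\dots,e_{t+q})$. Let $Q_\varphi$ be the product of its marginals, each of which gives $e$ probability $x_e/k$. By the chain rule,
$$E[\mathrm{KL}(P_\varphi\|Q_\varphi)]=\sum_{i=0}^{q-1}(\eta_t-\eta_{t+i})\le\frac{2q\log k}J.$$
Call $\varphi$ *good* if
$$\mathrm{KL}(P_\varphi\|Q_\varphi)\le qk^{-\varepsilon/40}\qquad\text{and}\qquad\log|S_\varphi|\ge\tfrac\varepsilon2k\log k.\tag{1}$$
The first condition holds with probability $1-o(1)$ by Markov's inequality. The entropy of $\varphi$ is at most $2t\log k$, so $E[\log|S_\varphi|]\ge(\varepsilon-o(1))k\log k$. Since $\log|S_\varphi|\le k\log k$, the second condition holds with probability at least $\varepsilon/2-o(1)$. Thus $\varphi$ is good with probability at least $\varepsilon/3$. Fix a good $\varphi$.

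**Step 2: a subgraph with nearly equal weights.** Subadditivity of entropy gives
$$\sum_ex_e\log(1/x_e)\ge\log|S_\varphi|\ge\tfrac\varepsilon2k\log k.$$
Edges with $x_e\ge k^{-\varepsilon/4}$ contribute at most $\frac\varepsilon4k\log k$. Edges with $x_e\le k^{-2}$ contribute at most $2\log k$. The remaining edges therefore have total weight at least $(\varepsilon/8-o(1))k$.

Divide these edges into $O(\log k)$ groups of the form $1/\Delta\le x_e<2/\Delta$, with $\Delta$ a power of two. Let $B$ be the group of largest weight. Then $\Delta\ge k^{\varepsilon/4}$, the graph $B\subseteq A$ has maximum degree at most $\Delta$, and it has at least $kΔ/\log^2k$ edges. It contains no edge of $\varphi$, since those have weight one.

Apply Lemma 7 (Appendix A) with $\theta=\varepsilon/4$. It supplies $\ell_0$, an even $\ell\le\ell_0$, and a family $\mathcal C$ of $2\ell$-cycles in $B$. For any perfect matching $M$, let $D(M)$ be the number of $M$-alternating $2\ell$-cycles in $B$. Call $M$ *rich* if $D(M)\ge\Delta^{\ell-1/2}$.

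**Step 3: almost all members of $S_\varphi$ are rich.** For a sample of edges, let $Y$ count the members of $\mathcal C$ whose first, third, …, $(2\ell-1)$-th edges all occur in the sample. Put
$$\rho=\frac q{4k\Delta},\qquad\mu=|\mathcal C|\rho^\ell\gtrsim\Delta^\ell(q/k)^\ell.$$

First let the sample contain each edge of $B$ independently with probability $\rho$. Then $E[Y]=\mu$. We have $\Delta^{3/2}\rho\ge k^{\varepsilon/8-\varepsilon/10}/4\ge1$. By Lemma 7(b), the overlap sum in Janson's inequality (Lemma 8) satisfies
$$\Gamma\lesssim\mu^2\sum_{j=1}^\ell(k\Delta\rho)^{-1}(\Delta^{3/2}\rho)^{-(j-1)}\lesssim\mu^2/q.$$
Hence $\Pr[Y\le\mu/2]\le\exp(-q/(\log k)^{O(1)})$.

Next take a Poisson number, with mean $q/2$, of independent edges with law $(x_e/k)_e$. The edges of $B$ occur independently, each with probability at least $1-e^{-2\rho}\ge\rho$. The sample has size at most $q$ with probability at least $1/2$. Since $Y$ is monotone,
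$$Q_\varphi[Y\le\mu/2]\le2\exp(-q/(\log k)^{O(1)}).$$
Together with (1) and Lemma 9, this gives $P_\varphi[Y\le\mu/2]=o(1)$.

On the other hand, for $q$ independent edges of a fixed $M$ we have $E[Y\mid M]\le4\ell D(M)(q/k)^\ell$. The factor $4\ell$ counts the ways to write a cycle as a sequence. If $M$ is not rich, this expectation is $o(\mu)$, so $Y\le\mu/2$ with probability $1-o(1)$. Thus only a fraction $o(1)$ of $S_\varphi$ is not rich.

**Step 4: counting the results of switches.** Let each rich $M\in S_\varphi$ send weight $1/D(M)$ to each matching $M'$ obtained from it by an $\ell$-switch in $B$. Every such $M'$ belongs to $S'$ and contains the edges of $\varphi$.

An edge of $M'$ lies on at most $\Delta^{\ell-1}$ $M'$-alternating $2\ell$-cycles in $B$. An $M'$-alternating cycle that avoids the $\ell$ new edges is also $M$-alternating. Therefore
$$D(M')\le D(M)+\ell\Delta^{\ell-1}\le2D(M).$$
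So $M'$ receives weight from at most $D(M')$ matchings, and at most $2/D(M')$ from each. It follows that at least $(1/2-o(1))|S_\varphi|$ members of $S'$ contain the edges of $\varphi$.

Every perfect matching contains exactly $k^t$ sequences of $t$ edges, repetitions allowed. Summing over the good sequences gives
$$k^t|S'|\ge(\tfrac12-o(1))\sum_{\varphi\text{ good}}|S_\varphi|\ge(\tfrac\varepsilon6-o(1))k^t|S|.\qquad∎$$

## 6 Analysis of Algorithm $\mathcal A_B$

### 6.1 Procedure Assign

The following lemma uses a standard witness tree argument.

**Lemma 4.** *Suppose there are $N$ targets, $\sqrt n\le N\le n$, and at most $N/100$ requesters. Suppose the lists are independent, and each is a uniform triple from a set of at least $N/2$ targets that may depend on the requester. Then Assign serves all requesters with probability $1-N^{-1+o(1)}$.*

*Proof.* Let $t=\lceil2\log\log n\rceil$, and join each requester to the targets on its list. Any $j$ given edges are present with probability at most $(6/N)^j$. The expected number of connected subgraphs with $v=O(t)$ nodes and $v+1$ edges is at most
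$$\sum_vv^{O(v)}N^v(6/N)^{v+1}=N^{-1+o(1)}.$$
We may thus assume that every ball of radius $2t+1$ consists of a breadth-first tree and at most one further edge.

Let $x$ be active after $t$ iterations. The further edge misses one of the three branches of the tree rooted at $x$. The first target in this branch is listed by another requester that is active after $t-1$ iterations. Each of that requester's other two targets is listed by a further requester that is active after $t-2$ iterations, and so on.

We obtain a complete binary tree of $z=2^t-1$ distinct requesters, joined through $z-1$ distinct targets. The expected number of such trees is at most
$$(N/100)^zN^{z-1}(6/N)^{2(z-1)}\le N\cdot0.36^{z-1}=o(1/N),$$
because $z\ge(\log n)^{1.3}$ for large $n$. ∎

### 6.2 Phases 0 and 1

**Lemma 5.** *If $p\ge100\sqrt{\log n/n}$, Phases 0 and 1 produce w.h.p. a single cycle containing $P_1,\dots,P_m$.*

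*Proof.* W.h.p. every node of $U_j$, $j<h$, has at least three neighbors in $U_{j+1}$. Given this, the lists are independent uniform triples. The path ends in $U_j$ depend only on the lists of earlier layers. By Lemma 4 with $N=u$ and a union bound, all $h-1$ calls of Assign succeed w.h.p.

The paths are independent of the edges at helpers. Likewise, the first iteration of Phase 1 is independent of the edges at $W_2$. Suppose $g\ge1$ gaps are open at the start of iteration $j$. Since the gaps are disjoint, each helper of $W_j$ independently selects a given open gap with probability
$$\frac{1-(1-p^2)^g}g\ge\tfrac12\min(p^2,1/g).$$
This gap stays open with probability at most $\exp(-\frac n{10}\min(p^2,1/g))$.

In the first iteration $g\le n/(200h)$, so this probability is at most $(\log n)^{-20}$. By Markov's inequality, w.h.p. at most $n/\log^2n$ gaps stay open. In the second iteration each of them stays open with probability at most $n^{-2}$. ∎

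### 6.3 Insertion Phases

**Lemma 6.** *If $p\ge100\sqrt{\log n/n}$ and all earlier phases succeeded, an insertion phase leaves w.h.p. all nodes of its interval on the cycle.*

*Proof.* Let $N=mh/2$, and let $x$ be a node of the interval outside the cycle. If $x$ lies in a layer, no helper is yet the end of a slot, because helpers have larger identifiers. So whether or not $x$ is a helper, the slot ends that form reserved pairs with $x$ lie in at most two layers. They exclude at most $2u\le N/2$ slots.

The current cycle and slots were determined by random bits, by reserved pairs, and by pairs whose nodes are both on the cycle now. Messages received over other edges were ignored. Hence the unreserved pairs between the cycle and the nodes outside it are still independent edges with probability $p$.

Each slot that is not excluded is thus usable for $x$ with probability $p^2$, independently over slots and nodes. The expected number of usable slots is at least $Np^2/2\ge12\log n$. By the Chernoff bound, $x$ has fewer than three with probability at most $n^{-3/2}$. Given that every such $x$ has at least three, the lists are independent, and each is uniform among the slots not excluded for its node. Lemma 4 completes the proof. ∎

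## 7 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Fix the random bits so that the success probability does not decrease. Let $f$ be the failure probability of the resulting deterministic algorithm. Put $\varepsilon=\alpha\beta$ and take $\ell_0$ from Lemma 3.

By Lemma 2, the classes with $|S|\ge k^{\varepsilon k}$ have total probability $1-f-o(1)$. For each class, all graphs $F\cup M$ with $M\in S\cup S'$ have the same number of edges and hence the same probability. Lemmas 1 and 3 now give
$$6^{\ell_0}f\ge\frac\varepsilon7\,(1-f-o(1)).$$
Thus $f$ is at least a positive constant depending only on $\alpha$ and $\beta$. ∎

*Proof of Theorem 2.* There are $O(1)$ phases, so by Lemmas 5 and 6 the result is w.h.p. a Hamiltonian cycle. Each node knows its two neighbors on it.

The $h+O(1)$ calls of Assign take $O((\log\log n)^2)$ rounds. Forwarding the path numbers takes $O(h+\log n/b)$ rounds. There are $O(1)$ other steps. In each of them a node broadcasts $O(\log n)$ bits, which takes $O(1+\log n/b)$ rounds. ∎

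## 8 Conclusion

In the model of Section 2, finding a Hamiltonian cycle takes $\Theta(\log n)$ broadcast bits per node for $100\sqrt{\log n/n}\le p\le n^{-\alpha}$. Turau's $O(\log n)$ rounds can be achieved with one-bit messages, and for such messages they are optimal.

The lower bound does not cover algorithms that send different messages to different neighbors. For $b=\Theta(\log n)$ it gives only a constant number of rounds. Unlike the algorithm of [14], $\mathcal A_B$ needs the identifiers to be $1,\dots,n$, and with short messages it buffers $O(\log n)$ bits per link. We leave open whether these two requirements can be removed, and whether $O(\log n)$ bits per node suffice for $p=o(1/\sqrt n)$.

## Appendix A: Technical Lemma

**Lemma 7.** *For every $\theta\in(0,1)$ there is $\ell_0$ such that the following holds for large $k$. Let $\Delta\ge k^\theta$. Let $B$ be a graph with at most $2k$ nodes, maximum degree at most $\Delta$, and at least $k\Delta/\log^2k$ edges. Then there are an even $\ell\le\ell_0$ and a family $\mathcal C$ of $2\ell$-cycles of $B$, written as sequences of nodes, such that*

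*(a) $|\mathcal C|\gtrsim\Delta^{2\ell}$;*

*(b) any $j\ge1$ disjoint edges lie together in $\lesssim|\mathcal C|\,(k\Delta)^{-1}\Delta^{-3(j-1)/2}$ members of $\mathcal C$.*

*Proof.* Repeatedly delete nodes of degree less than $\delta=\Delta/(4\log^2k)$. At least $2k\delta$ edges remain. Let $X_0,X_1,\dots$ be the stationary random walk on the remaining graph, with $\pi(x)$ proportional to the degree of $x$. Then $1/k\lesssim\pi(x)\lesssim1/k$.

Write $P_x(\omega)$ for the probability that the walk started at $x$ follows $\omega$, and put
$$\kappa_r(x,y)=\frac{\Pr[X_0=x,\,X_r=y]}{\pi(x)\pi(y)},\qquad I_r=E[\log\kappa_r(X_0,X_r)].$$
The number $I_r$ is the mutual information of $X_0$ and $X_r$, so $0\le I_r\le\log(2k)$.

**Choice of the length.** Let $s=2\lceil2/\theta\rceil$, $a=\lceil40s/\theta\rceil$ and $\ell_0=s^a$. By telescoping, some $r\in\{1,s,\dots,s^{a-1}\}$ satisfies $I_r-I_{sr}\le\log(2k)/a$. Put $\ell=sr$, which is even. For each of the $s$ values $i=0,r,\dots,\ell-r$, let
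$$\xi_i=\frac{\kappa_r(X_i,X_{i+r})}{\kappa_\ell(X_0,X_\ell)}.$$
Let $\omega$ be the walk up to time $i$, and let $\omega'$ be the walk from time $\ell$ backwards to time $i+r$. They determine $\xi_i$. By reversibility, given $X_0=x$ and $X_\ell=y$, the pair $(\omega,\omega')$ has probability
$$P_x(\omega)\,P_y(\omega')\,\xi_i.\tag{2}$$
In particular $E[1/\xi_i]\le1$. Since $E[\log\xi_i]=I_r-I_\ell$, it follows that
$$E[\max(0,\log\xi_i)]\le E[\log\xi_i]+E[1/\xi_i]\le\log(2k)/a+1.$$
Markov's inequality gives $\Pr[\xi_i>\sqrt\Delta]\le1/(10s)$ for large $k$. The definition of $\kappa_\ell$ gives $\Pr[\kappa_\ell(X_0,X_\ell)<1/10]\le1/10$.

Call $X=(X_0,\dots,X_\ell)$ *regular* if none of these events occurs. This has probability at least $4/5$.

Now prescribe the nodes at $w<s$ of the times $1,\dots,\ell-1$. One of the $s$ open intervals $(i,i+r)$ contains none of these times. Applying (2) to this interval yields
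$$\Pr[X\text{ is regular and has the prescribed nodes}\mid X_0,X_\ell]\le\sqrt\Delta\,\delta^{-w}.\tag{3}$$

**Construction of the family.** Given $X_0$ and $X_\ell$, draw an independent copy $X'$ of the walk with these ends. Following $X$ forwards and $X'$ backwards gives a closed walk of length $2\ell$. Let $\nu$ be its law.

Two given positions on the same half carry the same node with probability at most $1/\delta$. By (3), the probability that $X'$ is regular and that two given inner positions on different halves carry the same node is at most $\sqrt\Delta/\delta=o(1)$. Hence, with probability at least $1/2$, both halves are regular and the closed walk is a cycle.

Such a cycle, with ends $x$ and $y$, has probability
$$\frac{P_x(X)\,P_y(X'\text{ reversed})}{\kappa_\ell(x,y)}.$$
As $1/10\le\kappa_\ell(x,y)\lesssim k$, this is $\gtrsim\Delta^{-2\ell}/k$ and $\lesssim\Delta^{-2\ell}$. Divide these cycles into $O(\log k)$ groups within which probabilities differ by at most a factor of two. Let $\mathcal C$ be the group of largest probability. Then $\nu(\mathcal C)\gtrsim1$, which proves (a). Moreover, every $\mathcal C'\subseteq\mathcal C$ satisfies $|\mathcal C'|\lesssim|\mathcal C|\,\nu(\mathcal C')$.

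**Proof of (b).** Let $\mathcal C'$ consist of the members containing the $j$ given edges. We need $|\mathcal C'|/|\mathcal C|\lesssim k^{-1}\Delta^{(1-3j)/2}$.

If $j=1$, each step of either half traverses a uniform edge of the remaining graph. Thus $\nu(\mathcal C')\lesssim1/(k\Delta)$.

If $2\le j<s/2$, fix the positions of the $2j$ nodes, for which there are $O(1)$ choices. Count the two common ends as positions of $X$. By symmetry, assume that $X$ has $w\ge1$ of the prescribed positions. It visits the prescribed nodes with probability $\lesssim k^{-1}\Delta^{-(w-1)}$. Applying (3) to the other $2j-w$ nodes, which lie on $X'$, gives
$$\nu(\mathcal C')\lesssim k^{-1}\Delta^{3/2-2j}\le k^{-1}\Delta^{(1-3j)/2}.$$

If $j\ge s/2$, again fix the positions. Going around the cycle, each other node has at most $\Delta$ choices. Thus $|\mathcal C'|\lesssim\Delta^{2\ell-2j}\lesssim|\mathcal C|\Delta^{-2j}$. This suffices, because $\Delta^{j/2}\ge k$. ∎

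## Appendix B: Well Known Results

**Lemma 8 (Janson [3]).** *Let $E_1,E_2,\dots$ be finitely many subsets of a finite set, not necessarily distinct. Select each element independently with probability $\rho$. Let $Y$ count the indices $i$ for which all of $E_i$ is selected, and let $\mu=E[Y]$. Put $\Gamma=\sum\rho^{|E_i\cup E_j|}$, summed over all ordered pairs with $E_i\cap E_j\ne\emptyset$, including $i=j$. Then*
$$\Pr[Y\le\mu/2]\le\exp(-\mu^2/(8\Gamma)).$$

For distinct singletons this is the Chernoff bound $\Pr[Y\le\mu/2]\le e^{-\mu/8}$.

**Lemma 9 (from the data processing inequality, see [10]).** *Let $P,Q$ be distributions on a finite set, with relative entropy $\mathrm{KL}(P\|Q)=\sum_xP(x)\log(P(x)/Q(x))$. Every event $\mathcal E$ satisfies*
$$P(\mathcal E)\log(1/Q(\mathcal E))\le\mathrm{KL}(P\|Q)+\log2.$$
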